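# Multi-channel CSMA and Erlang's loss system at finite times: exact distribution and KPZ fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the CSMA protocol with $\kappa$ channels, Poisson arrivals of rate $\lambda$ and unit delivery times, that is, Erlang's loss system $M/D/\kappa/\kappa$, started empty. We (1) determine the exact distribution of the number $S(t)$ of messages admitted by time $t$, for all $\kappa,\lambda,t$. Then we let $\kappa\to\infty$. For $\lambda-\kappa\gg\sqrt\kappa$ we (2) identify the time scale $t_*=(\lambda-\kappa)^3/(\lambda\sqrt\kappa)$. On this scale, provided that an explicit phase converges, $S(t)$ has the Baik–Liu fluctuations of the Kardar–Parisi–Zhang (KPZ) class on a ring. For $t\gg t_*$ it has Gaussian fluctuations of explicit size. For $\lambda/\kappa\to\rho\in(1,\infty)$ and $t\ll t_*$ we (3) show, under a non-degeneracy condition, that the admission times behave like largest Wishart eigenvalues, with Tracy–Widom fluctuations if $t\gg\kappa$. In the critical window $\lambda=\kappa+\beta\sqrt\kappa+o(\sqrt\kappa)$ we (4) compute the limit law at every fixed non-integer time $t>1$.

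## 1. Introduction and main results

Under multi-channel Carrier Sense Multiple Access (CSMA), a message is served if it finds an idle channel and is lost otherwise. With Poisson input and constant delivery times, this is the loss system whose equilibrium Erlang [E17] computed in 1917. We determine its throughput at finite times. With many overloaded channels, the throughput turns out to fluctuate like a growing interface in the KPZ universality class.

### 1.1. Throughput in real time; our goals

König and Shafigh [KS22] ask for an explicit description of the numbers of attempts and successes at a deterministic time. They show that the lags between admissions form a Markov chain with memory $\kappa-1$, and they derive large-deviation upper bounds for fixed $\kappa$ as $t\to\infty$. This leaves open the distribution at a given time and its behaviour in large systems.

We show that their chain is exactly solvable. Our contributions are the following.

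- A determinantal formula for the law of the throughput, jointly with the number of attempts, for all parameter values.
- The fluctuations of large overloaded systems, which pass from random matrix laws through the Baik–Liu laws to the Gaussian law as time grows.
- An explicit limit law at critical load.

We do not treat the ALOHA protocol of [KS22]. There the uniform choice of a channel makes the channels independent.

### 1.2. Description of the model

Fix $\kappa\in\mathbb N$ and $\lambda>0$. Messages arrive according to a Poisson process of rate $\lambda$. A message that finds one of the $\kappa$ channels idle is admitted and occupies it for one time unit. All other messages are lost. Unless stated otherwise, the system is empty at time $0$.

Let $A(t)$ be the number of arrivals and $S(t)$ the number of admissions in $[0,t]$. Let $T_n$ be the time of the $n$-th admission, so that $\{S(t)\ge n\}=\{T_n\le t\}$. Erlang's formula for the long-run throughput reads
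$$s_{\rm CSMA}=\lambda\sum_{j<\kappa}\frac{\lambda^j}{j!}\Big/\sum_{j\le\kappa}\frac{\lambda^j}{j!}.$$

### 1.3. Our results

#### 1.3.1. The exact distribution

Write $[u^n]$ for the coefficient of $u^n$, and put
$$q(z)=z^\kappa(1+z/\lambda)e^z,\qquad M=\lfloor t\rfloor+1 .$$
For $n\le\kappa$ we have $\{S(t)\ge n\}=\{A(t)\ge n\}$. The remaining probabilities are as follows.

**Theorem 1.1 (Law of the throughput).** *For all $\kappa\in\mathbb N$, $\lambda>0$, $t\ge0$ and $n\ge\kappa$,*
$$\mathbb P(S(t)\ge n)=(-1)^{(\kappa-1)n}\,[u^n]\det\Big[\sum_{k=1}^{M}\frac{u^k}{2\pi \mathrm i}\oint \frac{z^{n+j-i-1}e^{(t+1)z}}{q(z)^k}\,dz\Big]_{i,j=1}^\kappa, \tag{1.1}$$
*where the contour encloses $0$ and $-\lambda$.*

The proof is in Section 2, where we also treat arbitrary initial states.

**Remark 1.2 (Joint law with $A(t)$).** Given $A(t)$, the law of $S(t)$ does not depend on $\lambda$. Hence
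$$\mathbb P(A(t)=l,\,S(t)\ge n)=e^{-\lambda t}\lambda^l\,[y^l]\big(e^{yt}\,\mathbb P^{(y)}(S(t)\ge n)\big),$$
where $\mathbb P^{(y)}$ refers to the arrival rate $y$. ◊

#### 1.3.2. Overload: relaxation and late times

In the remaining theorems $\kappa\to\infty$, and the other parameters may depend on $\kappa$. Define $a\in(0,\lambda)$, $b$, $\sigma>0$ and $t_*$ by
$$b=\lambda-a,\qquad \frac\kappa a=1+\frac1b,\qquad \frac1{\sigma^2}=\frac\kappa{a^2}+\frac1{b^2},\qquad t_*=\frac{(\lambda-\kappa)^3}{\lambda\sqrt\kappa}. \tag{1.2}$$

We recall the Baik–Liu distribution in the form of [BLS22, Section 2.2]. For $0<|w|<1$ let $\mathcal S=\{\xi: e^{-\xi^2/2}=w,\ \operatorname{Re}\xi<0\}$ and
$$\Phi(\xi)=-\frac{\tau\xi^3}3+x\xi+\frac1{\pi \mathrm i}\int_{\mathrm i\mathbb R}\frac{\log(1-we^{y^2/2})}{y-\xi}\,dy,\qquad
K_w(\xi_1,\xi_2)=\sum_{\xi\in\mathcal S}\frac{e^{\Phi(\xi_1)+\Phi(\xi)+\gamma(\xi_1^2-\xi^2)/2}}{\xi_1\xi(\xi_1+\xi)(\xi+\xi_2)}.$$
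With $\mathrm{Li}_s$ the polylogarithm, put
$$F(x;\tau,\gamma)=\oint_{|w|=1/2}\exp\Big\{-\frac{x\,\mathrm{Li}_{3/2}(w)+\tau\,\mathrm{Li}_{5/2}(w)}{\sqrt{2\pi}}+\int_0^w\frac{\mathrm{Li}_{1/2}(y)^2}{2\pi y}dy\Big\}\det(I-K_w)_{\ell^2(\mathcal S)}\frac{dw}{2\pi \mathrm iw}. \tag{1.3}$$
For $\tau>0$ this is a distribution function in $x$, and it is $1$-periodic in $\gamma$ [BL18].

**Theorem 1.3 (KPZ crossover and Gaussian limit).** *Let $\kappa\to\infty$ and $(\lambda-\kappa)/\sqrt\kappa\to\infty$.*

*(i) If $t/t_*\to\tau\in(0,\infty)$ and $-t\sigma^2/a\to\gamma$ in $\mathbb R/\mathbb Z$, then*
$$\mathbb P\big(S(t)\ge at-x\sqrt\kappa\big)\to F(x;\tau,\gamma),\qquad x\in\mathbb R.$$

*(ii) If $t/t_*\to\infty$, then*
$$\frac{S(t)-s_{\rm CSMA}\,t}{\sqrt{\kappa t/t_*}}\Longrightarrow \mathcal N\big(0,\sqrt\pi/2\big).$$

The proofs are in Sections 4.2 and 5.

**Remark 1.4 (More channels, smaller fluctuations).** For $\lambda=\rho\kappa$ with $\rho>1$, the scale $t_*$ has order $\kappa^{3/2}$. The variance per unit time of the Gaussian approximation in (ii) is
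$$\frac{\sqrt\pi\,\rho}{2(\rho-1)^3\sqrt\kappa}.$$
It decreases in $\kappa$, although the mean grows like $\kappa$. ◊

#### 1.3.3. Overload: early times

Let $G(k,l)$ be the largest eigenvalue of $XX^*$, where $X$ is a $k\times l$ matrix of independent standard complex Gaussians. Given $n$, define for integers $0\le j<n/\kappa$
$$k_j=n-j\kappa,\qquad \nu_j=\lambda j+\big(\sqrt{k_j}+\sqrt{j+1}\big)^2,$$
and let $m$ maximise $\nu_j$. We call the maximum *non-degenerate* if, for some $c_0>0$ independent of $\kappa$,
$$\nu_m-\nu_j\ge c_0\,\frac{\kappa^3}{\kappa^2+n}\qquad\text{for all } j\ne m. \tag{1.4}$$

**Theorem 1.5 (Random matrix laws).** *Let $\kappa\to\infty$, $\lambda/\kappa\to\rho\in(1,\infty)$ and $n=o(\kappa^{5/2})$. Under (1.4),*
$$\sup_y\big|\mathbb P(\lambda(T_n-m)\le y)-\mathbb P(G(k_m,m+1)\le y)\big|\to0.$$
*Condition (1.4) holds for large $\kappa$ if $n\ll\kappa^2$. It also holds if $n\gg\kappa^2$ and $n\sigma^2/a^2$ stays bounded away from $\mathbb Z+\frac12$. In the latter case*
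$$\frac{(\rho-1)(\lambda T_n-\nu_m)}{\rho^{4/3}(n/\kappa)^{1/3}}$$
*converges to the GUE Tracy–Widom law.*

The proof is in Section 6.

#### 1.3.4. Critical load

The following notation will also serve for finite $\kappa$. Let $q$ and $f$ be functions, where $f$ has a single pole. Let $\Gamma_-,\Gamma,\Gamma_+$ be upward vertical lines, listed from left to right, all to the right of this pole. Let $0<|u|<\inf|q|$, the infimum being over the closed strip between $\Gamma_-$ and $\Gamma_+$. Put
$$\mathcal L=\log\Big(1-\frac uq\Big),\qquad H(z)=\frac1{2\pi \mathrm i}\int_\Gamma\frac{\mathcal L(y)}{y-z}dy,\qquad \Theta=\frac1{2\pi \mathrm i}\int_{\Gamma_-}\mathcal L\,\Big(\frac{f'}f+H'\Big)dz. \tag{1.5}$$
For complex measures $\mu_-,\mu_+$ put
$$\mathcal D(\mu_-,\mu_+)=\sum_{k\ge0}\frac1{(k!)^2}\int\Big(\det\Big[\frac1{z_i-v_j}\Big]_{i,j=1}^k\Big)^2\prod_{i=1}^k\mu_-(dz_i)\,\mu_+(dv_i).$$
With $\Gamma_0$ a small counterclockwise circle around the pole of $f$, we use the measures
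$$\begin{aligned}
\mu_-(dz)&=e^{2H}f\,\Big[\mathbf 1_{\Gamma_-}\frac{(u/q)^M}{1-u/q}+\mathbf 1_{\Gamma_0}\sum_{k=0}^{M-1}(u/q)^k\Big]\frac{dz}{2\pi \mathrm i},\\
\mu_+(dz)&=-\mathbf 1_{\Gamma_+}\frac{e^{-2H}}f\,\frac{(q/u)^{M-1}}{1-u/q}\,\frac{dz}{2\pi \mathrm i}.
\end{aligned} \tag{1.6}$$

**Theorem 1.6 (Critical window).** *Let $\kappa\to\infty$ and $(\lambda-\kappa)/\sqrt\kappa\to\beta\in\mathbb R$. Fix $t\in(1,\infty)\setminus\mathbb N$. Then*
$$\frac{\lambda t-S(t)}{\sqrt\kappa}\Longrightarrow Z=B(t)+\max\sum_l\big(\beta-B(s_l+1)+B(s_l)\big).$$
*Here $B$ is a standard Brownian motion, and the maximum is over all (possibly empty) families of intervals $[s_l,s_l+1]\subset[0,t]$ with disjoint interiors. Moreover,*
$$\mathbb P(Z\le x)=\oint e^{\Theta}\,\mathcal D(\mu_-,\mu_+)\frac{du}{2\pi \mathrm iu}, \tag{1.7}$$
*where the integral is over a small circle around $0$, and (1.5)–(1.6) are taken with*
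$$q(z)=ze^{\beta z-z^2/2},\qquad f(z)=z^{-1}e^{xz-tz^2/2}$$
*and with the lines $\operatorname{Re}z=1,2,3$.*

The proof is in Section 4.3.

### 1.4. Related literature

The equilibrium number of busy channels depends on the delivery times only through their mean [Se57]. For exponential delivery times this number is a birth–death process, and transient formulas are available; see [KvL14]. For general delivery times there are approximations of the asymptotic variance [SW96] and fluid limits [WC25]. We know of no earlier determinantal formula or KPZ limit theorem for $M/D/\kappa/\kappa$.

The closest methods concern the totally asymmetric simple exclusion process (TASEP). Determinants whose rows are successive derivatives go back to Schütz [Sc97] and, for last passage percolation, to Johansson [J10]. Sums of such determinants over windings were introduced by Priezzhev [Pr03]; see [PP06] for particle-dependent rates. The law $F$ was found for TASEP on a ring by Prolhac [P16] and by Baik and Liu [BL18]. Our splitting of the Bethe roots in Section 3 follows [BL18], and the parametrised eigenvalue in Section 5 follows Derrida and Lebowitz [DL98]. Section 6 uses the link between queues and last passage times [GW91], and a comparison of periodic and planar models as in [BL16].

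The periodic KPZ fixed point and the periodic directed landscape have recently been obtained as limits of homogeneous exclusion and last passage models [BLL26, ACS26, MR27]. These convergence theorems do not include the loss system. It corresponds to a cylinder with period $(\kappa,-1)$ in which every vertical step earns a deterministic reward, and its Bethe equation $q(z)=u$ has infinitely many roots.

## 2. Markov approach

### 2.1. The chain of release times

We use the chain of [KS22, Lemma 3.1] in different coordinates. Let
$$\Sigma=\{r\in\mathbb R^\kappa: r_1\le\dots\le r_\kappa\le r_1+1\}.$$
The state $r(n)\in\Sigma$ lists the earliest times $\ge T_n$ at which the channels are free after the $n$-th admission. Since the arrivals are memoryless, there are independent $\mathrm{Exp}(\lambda)$ variables $E_n$ such that, with $r=r(n-1)$,
$$T_n=r_1+E_n,\qquad r(n)=(r_2\vee T_n,\dots,r_\kappa\vee T_n,\,T_n+1). \tag{2.1}$$
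We write $\mathbb P_r$ if $r(0)=r$. The empty system is $r(0)=0$. For it, with $T_0=0$,
$$T_n=\max\{T_{n-1},\,T_{n-\kappa}+1\}+E_n, \tag{2.2}$$
where the second entry is omitted for $n\le\kappa$.

### 2.2. The solution of the chain

For $k,l\in\mathbb Z$ define, with a contour enclosing $0$ and $-\lambda$,
$$g_{k,l}(y)=\mathbf 1_{\{y\ge0\}}\frac1{2\pi \mathrm i}\oint z^l(1+z/\lambda)^{-k}e^{yz}dz.$$

**Proposition 2.1 (Arbitrary initial state).** *For $r\in\Sigma$, $n\ge1$ and $t\in\mathbb R$,*
$$\mathbb P_r(T_n\le t)=(-1)^{(\kappa-1)n}\sum_{k\in\mathbb Z^\kappa,\ \sum k_i=n}\det\big[g_{k_i,\;n-\kappa k_i+j-i-1}(t+1-k_i-r_i)\big]_{i,j=1}^\kappa .$$
*Only finitely many terms are non-zero.*

*Proof.* **Step 1: Smoothing.** Fix a smooth probability density $\chi_1$ supported in $[-1,0]$, and let $\chi=\delta^{-1}\chi_1(\cdot/\delta)$ with $0<\delta<1$. Consider the smooth functions whose support is bounded below. On this space the derivative $D$, the operator $1+D/\lambda$ and the unit shift $e^D$ are commuting bijections. Define the row vectors
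$$e^k_l(x)=\Big(\big(D^{j-l-1}q(D)^{-k}\chi\big)(t+1-x)\Big)_{j=1}^\kappa .$$
They vanish if $t+1-k-x\le-\delta$, and they satisfy
$$(e_l^k)'=-e^k_{l-1},\qquad e^k_{l+\kappa}(x+1)=e_l^{k+1}(x)+\lambda^{-1}e_{l-1}^{k+1}(x). \tag{2.3}$$
For $n\ge0$ put
$$V_n(r)=(-1)^{(\kappa-1)n}\sum_{\sum k_i=n}\det\big(e^{k_1}_{1-n}(r_1),\dots,e^{k_\kappa}_{\kappa-n}(r_\kappa)\big).$$
If the $r_i$ are bounded below, then the $k_i$ in non-zero terms are bounded above. As their sum is fixed, there are finitely many such terms.

**Step 2: The backward equation.** Fix $r\in\Sigma$, and for $x\ge r_1$ let
$$W(x)=V_{n+1}(x,r_2\vee x,\dots,r_\kappa\vee x).$$
This function is continuous and piecewise smooth, and it vanishes for large $x$.

We differentiate it row by row. Suppose that $i\ge2$ and $r_i<x$. Then rows $i-1$ and $i$ both have argument $x$, and after differentiating row $i$ they have the same lower index. The resulting term is antisymmetric in $(k_{i-1},k_i)$, so its sum over $k$ is zero. Thus only the first row contributes to $W'$.

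Now consider $V_n(r_2\vee x,\dots,r_\kappa\vee x,x+1)$. Apply the second identity in (2.3) to its last row, move this row to the top, and reindex by $(k_\kappa+1,k_1,\dots,k_{\kappa-1})$. This gives
$$V_n(r_2\vee x,\dots,r_\kappa\vee x,x+1)=W(x)-\lambda^{-1}W'(x).$$
By (2.1) and an integration by parts,
$$\mathbb E_r V_n(r(1))=\int_{r_1}^\infty e^{-\lambda(x-r_1)}\big(\lambda W(x)-W'(x)\big)dx=W(r_1)=V_{n+1}(r). \tag{2.4}$$
Hence $V_n(r)=\mathbb E_rV_0(r(n))$.

**Step 3: The function $V_0$.** Let $r\in\Sigma$ and $\sum k_i=0$, and put $y_i=t+1-k_i-r_i$. If $k\ne0$, choose $i,i'$ with $k_i<0<k_{i'}$. Then $y_i-y_{i'}\ge1$. Row $i'$ vanishes unless $y_{i'}>-\delta$. The entries of row $i$ are combinations of derivatives of $\chi$ of non-negative order, so this row vanishes unless $y_i<0$. These two conditions are incompatible. Therefore
$$V_0(r)=\det\big[(D^{j-i-1}\chi)(t+1-r_i)\big].$$

A row with $r_i\le t+1$ has $1$ on the diagonal and zeros to its right. So $V_0(r)$ equals the principal minor on the indices with $r_i>t+1$. The entries of this minor are $O(\delta^{i-j})$, so $V_0$ is bounded uniformly in $\delta$ and $r$. Moreover, $V_0=1$ if $r_\kappa\le t+1$, and $V_0=0$ if $r_\kappa\ge t+1+\delta$. Since $r_\kappa(n)=T_n+1$, bounded convergence gives $V_n(r)\to\mathbb P_r(T_n\le t)$ as $\delta\downarrow0$.

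**Step 4: The entries.** By partial fractions, $D^l(1+D/\lambda)^{-k}\chi$ equals $g_{k,l}*\chi$ plus a combination of derivatives of $\chi$. The latter vanishes outside $(-\delta,0)$. As $g_{k,l}$ is right-continuous, the sum converges pointwise to $g_{k,l}$. This proves the formula. ∎

*Proof of Theorem 1.1.* Take $r=0$ and $n\ge\kappa$. Rows with $k_i\le0$ have entire integrands and vanish. Rows with $k_i>M$ vanish because of the indicator. Multilinearity of the determinant gives (1.1). ∎

## 3. A Fredholm expansion

In this section $q$ is as in Theorem 1.1, and
$$f(z)=\frac{z^ne^{tz}}{1+z/\lambda},\qquad J=\frac{q'}q.$$
We use (1.5) with three lines that cross $(-\lambda,0)$. On every vertical line, $|q|$ increases with $|\operatorname{Im}z|$.

Let $L$ and $R$ be the sets of solutions of $q(z)=u$ to the left and to the right of $\Gamma$. By Rouché's theorem there are $\kappa$ solutions on the right. The function $q$ has two non-zero critical points: one maximises $|q|$ on $[-\lambda,0]$, and the other lies to the left of $-\lambda$. Hence the points of $R$ are simple. So are those of $L$, except for at most one value of $u$.

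**Proposition 3.1 (Fredholm form).** *Let $n\ge\kappa$ and $t\ge0$. Then*
$$\mathbb P(T_n\le t)=\oint e^\Theta\,\mathcal D(\mu_-,\mu_+)\frac{du}{2\pi \mathrm iu}$$
*in each of the following two cases.*

*(a) We have $n+1\le(\kappa+1)t$, and*
$$\mu_-=\sum_{z\in L}\frac{e^{2H(z)}f(z)}{J(z)}\delta_z,\qquad \mu_+=\sum_{v\in R}\frac{e^{-2H(v)}}{f(v)J(v)}\delta_v .$$

*(b) We have $(M-1)(\kappa+1)+3\le n\le\kappa M$, and $\mu_\pm$ are given by (1.6).*

*Proof.* **Step 1: Factorisation.** Put
$$p(z)=\prod_{v\in R}(z-v),\qquad \varphi_-=p/z^\kappa,\qquad \varphi_+=(1-u/q)/\varphi_-.$$
The functions $\varphi_-$ and $\varphi_+$ are analytic and zero-free in the closed half-planes to the left and to the right of $\Gamma$, respectively. There they equal $1+O(1/z)$. Cauchy's formula gives $\varphi_-=e^H$ on the left and $\varphi_+=e^{-H}$ on the right. Expanding $\varphi_-$ at infinity and using $p(0)\varphi_+(0)=-u$, we get
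$$\sum_{v\in R}v=\frac1{2\pi \mathrm i}\int_\Gamma\mathcal L\,dz,\qquad \frac{(-1)^{\kappa-1}}u\prod_{v\in R}v=\exp\Big\{\frac1{2\pi \mathrm i}\int_\Gamma\mathcal L\,\frac{dz}z\Big\}. \tag{3.1}$$
Since $\mathcal LJ$ is the derivative of $\mathrm{Li}_2(u/q)$, we also have
$$\int_\Gamma\mathcal LJ\,dz=0. \tag{3.2}$$

**Step 2: Splitting the entries.** For a polynomial $P$ of degree at most $2\kappa-2$, write $\hat P=z^{-2\kappa}P$ and
$$\ell(P)=\frac u{2\pi \mathrm i}\oint\hat Pf\sum_{k=0}^{M-1}(u/q)^k\,dz.$$
The matrix in (1.1) has entries $\ell(z^{\kappa-i}z^{j-1})$. The integrand equals
$$\frac{\hat Pfq}{q-u}-N,\qquad\text{where}\quad N=\hat Pf\,(u/q)^M\frac q{q-u}.$$
As $n\ge\kappa$, the first term has poles only in $L\cup R$, with residues $\hat Pf/J$. We claim that
$$\ell(P)/u=\sum_{v\in R}\frac{\hat Pf}J(v)+\int\hat P\,e^{-2H}d\mu_-. \tag{3.3}$$

In case (a) we integrate over the boundary of the square $[-Y,Y]^2$. On it, $|q|$ is comparable to $|u|$ only where $\operatorname{Re}z=O(\log Y)$. There $\arg q=\pm(Y+(\kappa+1)\pi/2)+o(1)$. So along a suitable sequence $Y\to\infty$ we have $|q/(q-u)|\le C\min\{1,|q|\}$ on the boundary.

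For large $|z|$ we have $|f|\asymp|z|^{n-1-(\kappa+1)t}|q|^t\le|z|^{-2}|q|^t$. Since $-1\le t-M<0$, it follows that $N=O(|z|^{-4})$ on these boundaries. This gives (3.3). The measure $\mu_-$ is finite, because $q-u$ has $O(Y)$ zeros of modulus at most $Y$ and $J\to1$ at infinity.

In case (b), the residue at $-\lambda$ gives the part of $\mu_-$ on $\Gamma_0$. To the right of $\Gamma_-$ we have $N=O(|z|^{-3})$. Closing the contour there shows that the residue at $0$ is
$$-\operatorname{Res}_0N=\sum_{v\in R}\frac{\hat Pf}J(v)+\frac1{2\pi \mathrm i}\int_{\Gamma_-}N\,dz.$$
This gives (3.3) again.

**Step 3: Change of basis.** Let $P_v=p/(z-v)$ for $v\in R$. Lagrange interpolation yields
$$\det[\ell(z^{\kappa-i}z^{j-1})]=\prod_{v\in R}p'(v)^{-1}\,\det[\ell(P_vP_{v'})]_{v,v'\in R}.$$
Put $\omega(v)=uv^{-2\kappa}f(v)/J(v)$. By (3.3),
$$\ell(P_vP_{v'})=\omega(v)p'(v)^2\,\mathbf 1_{\{v=v'\}}+u\int\frac{\mu_-(dz)}{(z-v)(z-v')}.$$
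From $q'(v)=uv^{-\kappa}p'(v)\varphi_+(v)$ we obtain
$$\omega(v)p'(v)=v^ne^{(t+1)v+H(v)},\qquad \frac u{\omega(v)p'(v)^2}=\frac{e^{-2H(v)}}{f(v)J(v)}.$$
We expand in principal minors and apply Andréief's identity. The determinant becomes $\mathcal D(\mu_-,\mu_+)\prod_v\omega(v)p'(v)$, with $\mu_+$ as in (a).

Next, $\sum_vH(v)=\frac1{2\pi \mathrm i}\int_\Gamma\mathcal L\,p'/p\,dz$. Together with (3.1), this gives
$$(-1)^{(\kappa-1)n}u^{-n}\prod_v\omega(v)p'(v)=\exp\Big\{\frac1{2\pi \mathrm i}\int_\Gamma\mathcal L\,\Big(\frac{n+\kappa}z+t+1+\frac{\varphi_-'}{\varphi_-}\Big)dz\Big\}.$$
We have $(n+\kappa)/z+t+1=f'/f+J$. By (3.2) and a shift of the contour to $\Gamma_-$, the right side is $e^\Theta$. This proves (a).

In case (b), the function $f^{-1}(q/u)^{M-1}/(1-u/q)$ is regular at $0$ and is $O(|z|^{-2})$ to the right of $\Gamma_+$. Its residue at $v\in R$ is $1/(f(v)J(v))$. Hence the two versions of $\mu_+$ agree on functions that are bounded and analytic on and to the right of $\Gamma_+$. This proves (b). ∎

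The formula of Proposition 3.1 is unchanged by a substitution $z=z_0+c\zeta$ with $c>0$, if derivatives are then taken in $\zeta$. It is also unchanged if $f$ is multiplied by a constant, or if $q$ and $u$ are multiplied by the same constant.

We use one criterion for convergence. Suppose that the total variations of $\mu_\pm$ are bounded and that their supports are at distance at least $1$. By Hadamard's inequality the $k$-th term of $\mathcal D$ is then at most $C^kk^k/(k!)^2$, so termwise convergence suffices.

## 4. Asymptotics of the Fredholm expansion

### 4.1. Scaling in overload

Assume $(\lambda-\kappa)/\sqrt\kappa\to\infty$. By (1.2), $0<\kappa-a=a/b=o(\sqrt\kappa)$. Hence $a\sim\kappa$, $b\sim\lambda-\kappa$ and $\sigma\sim\sqrt\kappa$. Also $t_*\to\infty$. Put $\eta=\sigma/a$ and $\varepsilon=\sigma/b$. Both tend to zero, and
$$\kappa\eta^2+\varepsilon^2=1,\qquad \sigma=\kappa\eta-\varepsilon,\qquad \eta\sigma=1-\varepsilon(\varepsilon+\eta).$$

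We substitute $z=-a+\sigma\zeta$ and $u=wq(-a)$. Then $q$ and $J$ become
$$Q(\zeta)=\big[(1-\eta\zeta)e^{\eta\zeta}\big]^\kappa(1+\varepsilon\zeta)e^{-\varepsilon\zeta},\qquad J(\zeta)=-\frac{\zeta(1+\eta\sigma\varepsilon\zeta)}{(1-\eta\zeta)(1+\varepsilon\zeta)}.$$
We have $Q\to e^{-\zeta^2/2}$ locally uniformly. Since $|(1+y)e^{-y}|\le e^{|y|^2/2}$, we also have $|Q(\zeta)|\le e^{|\zeta|^2/2}$ everywhere.

Take $\Gamma=\mathrm i\mathbb R$ and $\Gamma_\pm=\pm\frac12+\mathrm i\mathbb R$. For large $\kappa$ and $|X|\le\frac12$,
$$|Q(X+\mathrm iy)|\ge\tfrac45\Big(1+\frac{y^2}{2\kappa}\Big)^{\kappa/2}\ge\tfrac45\Big(1+\frac{y^2}{16}\Big)^4. \tag{4.1}$$
Finally, direct calculation gives
$$-\frac{n\eta^2\zeta}{1-\eta\zeta}=n\eta^2J(\zeta)-\frac{\tau_n\zeta^2}{(1-\eta\zeta)(1+\varepsilon\zeta)},\qquad \tau_n:=n\eta^2\varepsilon^2(\varepsilon+\eta)\sim\frac n{\kappa t_*}. \tag{4.2}$$

### 4.2. The relaxation time scale

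**Proposition 4.1 (Crossover for the admission times).** *Let $\tau_n\to\tau\in(0,\infty)$, $-n\eta^2\to\gamma$ in $\mathbb R/\mathbb Z$, and $x_\kappa\to x$. Then*
$$\mathbb P\big(\sigma(T_n-n/a)\le x_\kappa\big)\to F(x;\tau,\gamma).$$

Theorem 1.3(i) follows by taking $n=\lceil at-x\sqrt\kappa\rceil$, since then $\sigma(t-n/a)\to x$ and $n\eta^2=t\sigma^2/a+o(1)$.

*Proof.* Put $t=n/a+x_\kappa/\sigma$. Then $(\kappa+1)t-n=\tau_n/(\sigma\eta^2\varepsilon^2)+O(\sqrt\kappa)\to\infty$. So Proposition 3.1(a) applies, and we take $|w|=\frac12$. Constants below do not depend on $w$ or on large $\kappa$.

Choose integers $m$ with $m-n\eta^2\to\gamma$, and let
$$\tilde f(\zeta)=\frac{(1-\eta\zeta)^ne^{(n\eta+x_\kappa)\zeta}}{(1+\varepsilon\zeta)Q(\zeta)^m}.$$
We may replace $f$ by $\tilde f$: in $\Theta$ because of (3.2), and in $\mathcal D$ because $Q=w$ at every root. By (4.2), locally uniformly,
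$$\tilde f(\zeta)\to\exp\{-\tau\zeta^3/3+\gamma\zeta^2/2+x\zeta\}. \tag{4.3}$$
The main task is to control the distant roots. They lie on the curve $\mathcal C=\{|Q|=\frac12\}$.

**Step 1: The shape of $\mathcal C$.** We have $|(1+y)e^{-y}|\le1$ for $|\arg y|\le\pi/4$. Therefore $|Q|\le e^{9/8}/8<\frac12$ on the disc $|1+\varepsilon\zeta|\le\frac18$. For large $\kappa$ this disc contains the non-zero root of $J$. It follows that
$$\{X\in\mathbb R:|Q(X)|\le\tfrac12\}=(-\infty,x_-]\cup[x_+,x_{++}],\qquad x_\pm\to\pm\sqrt{2\log2}.$$
By monotonicity on vertical lines, $\mathcal C$ consists of graphs over these two intervals and their mirror images. On $\mathcal C$ we have $|\operatorname{Re}\zeta|\ge1$ and $|1+\varepsilon\zeta|\ge\frac18$. Hence $|J|\ge\frac14$ there.

Write $X=\operatorname{Re}\zeta$ and
$$U_1=|1-\eta\zeta|^2=1-2\eta X+\eta^2|\zeta|^2,\qquad U_2=|1+\varepsilon\zeta|^2=1+2\varepsilon X+\varepsilon^2|\zeta|^2.$$
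The equation of $\mathcal C$ is
$$\kappa\log U_1+\log U_2+2\sigma X=-\log4. \tag{4.4}$$
Since $U_2\ge1/64$, it implies $\log U_1\le y:=-2\eta X+C\eta^2(1+|X|)$. Thus $\eta^2|\zeta|^2\le e^y-1-y+C\eta^2(1+|X|)$. Using $e^y-1-y\le y^2e^{|y|}$, we obtain
$$|\zeta|^2\le Ce^{|X|}\qquad\text{on }\mathcal C. \tag{4.5}$$

**Step 2: Monotonicity along $\mathcal C$.** Regard $\psi=\frac n2\log U_1+n\eta X$ as a function of $X$ along $\mathcal C$. Differentiating (4.4) gives
$$\frac12\frac{d|\zeta|^2}{dX}=\frac{\kappa\eta U_2-\varepsilon U_1-\sigma U_1U_2}{\kappa\eta^2U_2+\varepsilon^2U_1}.$$
We insert this into $\psi'$ and use $\kappa\eta-\sigma=\varepsilon$. The result is the exact identity
$$\psi'(X)=n\eta\varepsilon\,\frac{\eta(U_2-1)+\varepsilon(U_1-1)}{\kappa\eta^2U_2+\varepsilon^2U_1}=\frac{\tau_n|\zeta|^2}{\kappa\eta^2U_2+\varepsilon^2U_1}.$$
In particular, $\psi'(X)\ge\tau_nX^2/(1+(\varepsilon\vee\eta)|X|)^2$. So $\psi'\ge0$ everywhere, and $\psi'\ge|x_\kappa|+3$ for $|X|$ beyond a fixed constant.

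We integrate from $x_\pm$, where (4.3) applies, and recall that $|Q|$ is constant on $\mathcal C$. This gives $|\tilde f|\le Ce^{-3|X|}$ on the left part of $\mathcal C$, and $1/|\tilde f|\le C|\zeta|e^{-3X}$ on the right part. By (4.5), both bounds are $O(|\zeta|^{-5})$.

**Step 3: The limit.** By Jensen's formula and $|Q|\le e^{|\zeta|^2/2}$, there are $O(Y^2)$ roots of modulus at most $Y$. By (4.1), $H$ and $H'$ are bounded on $\{|\operatorname{Re}\zeta|\ge\frac12\}$ and converge locally uniformly there. Hence the measures $|\mu_\pm|$ are bounded and tight.

By Hurwitz's theorem, the roots converge locally to those of $e^{-\zeta^2/2}=w$. The limit of $H$ is odd. Therefore, for $\xi\in\mathcal S$, the limiting masses of $\mu_-$ at $\xi$ and of $\mu_+$ at $-\xi$ are
$$-\xi^{-1}e^{\Phi(\xi)+\gamma\xi^2/2}\qquad\text{and}\qquad\xi^{-1}e^{\Phi(\xi)-\gamma\xi^2/2}.$$
By the Cauchy–Binet formula, $\mathcal D(\mu_-,\mu_+)\to\det(I-K_w)$, boundedly in $w$.

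On $\Gamma_-$ we have $|\tilde f'/\tilde f|\le C(1+|\zeta|^2)$. By (4.1), $\Theta$ converges boundedly to
$$\frac1{2\pi \mathrm i}\int_{\Gamma_-}\log(1-we^{\zeta^2/2})\big(-\tau\zeta^2+\gamma\zeta+x+H'(\zeta)\big)d\zeta,$$
where $H$ now denotes the limit. We expand the logarithms. The polynomial part gives $-(x\,\mathrm{Li}_{3/2}(w)+\tau\,\mathrm{Li}_{5/2}(w))/\sqrt{2\pi}$. In the part with $H'$ we write $(y-\zeta)^{-2}=\int_0^\infty he^{-h(y-\zeta)}dh$. The Gaussian integrals then give
$$\sum_{k,l\ge1}\frac{w^{k+l}}{2\pi\sqrt{kl}\,(k+l)}=\int_0^w\frac{\mathrm{Li}_{1/2}(y)^2}{2\pi y}dy.$$
Bounded convergence in $w$ yields (1.3). ∎

### 4.3. The critical window

*Proof of Theorem 1.6.* Let $n=\lceil\lambda t-x\sqrt\kappa\rceil$. Then $n/\kappa\to t\in(M-1,M)$ and $\sqrt\kappa(t-n/\lambda)\to x$.

By (2.2), $T_n$ is a maximum over paths from $1$ to $n$ with steps $1$ and $\kappa$. A path collects the $E_i$ that it visits, and one further unit for each long step. Put $B_\kappa(s)=\sqrt\kappa\sum_{i\le\kappa s}(E_i-1/\lambda)$. If the long steps start at the indices $i_l$, then
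$$\sqrt\kappa\Big(T_n-\frac n\lambda\Big)=B_\kappa\Big(\frac n\kappa\Big)+\max\sum_l\Big[\sqrt\kappa\Big(1-\frac{\kappa-1}\lambda\Big)-B_\kappa\Big(\frac{i_l+\kappa-1}\kappa\Big)+B_\kappa\Big(\frac{i_l}\kappa\Big)\Big].$$
Since $t\notin\mathbb N$, the set of admissible vectors $(i_l/\kappa)_l$ of each length converges in Hausdorff distance to the set of admissible $(s_l)_l$. By Donsker's theorem the expression converges in law to $Z$.

For large $\kappa$, Proposition 3.1(b) applies. We substitute $z=-\lambda+\sqrt\kappa\,\zeta$. Up to constant factors, $q$ and $f$ become
$$q_\kappa(\zeta)=\zeta(1-\sqrt\kappa\zeta/\lambda)^\kappa e^{\sqrt\kappa\zeta},\qquad f_\kappa(\zeta)=\zeta^{-1}(1-\sqrt\kappa\zeta/\lambda)^ne^{t\sqrt\kappa\zeta}.$$
These converge, locally uniformly away from $0$, to the functions in the theorem.

The numbers $M\kappa-n$ and $n-(M-1)\kappa$ are positive and of order $\kappa$. So on the three lines, each of $|1/q_\kappa|$, $|f_\kappa q_\kappa^{-M}|$ and $|q_\kappa^{M-1}/f_\kappa|$ is at most
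$$C|\zeta|^M\big(1+(\operatorname{Im}\zeta)^2/(2\kappa)\big)^{-c\kappa}$$
with some $c>0$. This is $O(|\zeta|^{-K})$ for any fixed $K$, uniformly in large $\kappa$. Also $f_\kappa'/f_\kappa=O(|\zeta|)$ on these lines.

By dominated convergence, $\Theta$ converges and $\mu_\pm$ converge in total variation, uniformly for $u$ on a small circle. Thus $\mathbb P(T_n\le t)$ converges to the right side of (1.7). That expression is continuous in $x$, so it equals $\mathbb P(Z\le x)$ for every $x$. ∎

## 5. Late times

We prove Theorem 1.3(ii), using the notation of Section 4.1. For real $w$ with $0<|w|<\frac12$, let $v_1,\dots,v_\kappa$ be the points of $R$ in the original variable $z$. Put
$$\Psi(r)=\frac{\det[v_j^{\kappa-i}e^{-v_jr_i}]}{\det[v_j^{\kappa-i}]},\qquad \alpha=-\sum_jv_j,\qquad \Lambda=\frac1{2\pi \mathrm i}\int_\Gamma\mathcal L\,\frac{dz}z.$$
All three are real. We have $\Psi(0)=1$ and $\Psi(r+c\mathbf 1)=e^{\alpha c}\Psi(r)$. By (3.1) and (4.1), $|\alpha|\le C\sigma<\lambda$ for large $\kappa$.

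**Lemma 5.1 (A positive eigenfunction).** *On $\Sigma$ we have $\mathbb E_r\Psi(r(1))=e^\Lambda\Psi(r)$, $\Psi>0$, and*
$$|\log\Psi(r)-\log\Psi(\tilde r)|\le|\alpha|\,\|r-\tilde r\|_\infty .$$

*Proof.* The rows $e_i(x)=(v_j^{-i}e^{-v_jx})_j$ satisfy
$$e_i'=-e_{i-1},\qquad e_i=e_{i+1}\operatorname{diag}(v),\qquad u\,e_{\kappa+1}(x+1)=e_1(x)+\lambda^{-1}e_0(x).$$
The computation leading to (2.4) therefore shows that $\Psi$ is an eigenfunction with eigenvalue $(-1)^{\kappa-1}u^{-1}\prod_jv_j$. The boundary term at infinity vanishes because $\alpha<\lambda$. By (3.1) the eigenvalue is $e^\Lambda$.

The function $\Psi$ is entire and symmetric in the $v_j$. Hence it is jointly continuous in $(w,r)$, with $\Psi\equiv1$ at $w=0$. The set $\Sigma$ is compact modulo shifts, so positivity of $\Psi$ is an open condition on $w$.

It is also a closed condition. Suppose that $\Psi\ge0$. The eigenvalue equation at $r=0$ gives $\Psi(0,\dots,0,1)>0$. If $E_1\ge1$, then every state moves to a shift of $(0,\dots,0,1)$, so the eigenvalue equation gives $\Psi>0$ everywhere. Thus positivity holds for all $w\in(-\frac12,\frac12)$.

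Now run (2.1) from states $r\le\tilde r$ with the same $E_j$. The order is preserved. Once some $E_j\ge1$, the two states differ by a non-negative shift. By compactness there is $\delta>0$ such that $\mathbb E_r[\Psi(r(1));E_1<1]\le(1-\delta)e^\Lambda\Psi(r)$ for all $r$. Hence the event $\{\max_{j\le n}E_j<1\}$ contributes at most $(1-\delta)^n\Psi(r)$ to
$$\Psi(r)=e^{-n\Lambda}\mathbb E_r\Psi(r(n)).$$
Letting $n\to\infty$, we see that $\Psi$ is non-decreasing if $\alpha\ge0$ and non-increasing if $\alpha\le0$. Together with the shift rule, this gives the Lipschitz bound. ∎

*Proof of Theorem 1.3(ii).* **Step 1: The eigenvalue.** By (3.1), (3.2), (4.1) and (4.2), uniformly in complex $|w|\le\frac12$,
$$\frac\alpha\sigma\to\frac{\mathrm{Li}_{3/2}(w)}{\sqrt{2\pi}},\qquad
\frac{n(\Lambda-\alpha/a)}{\tau_n}=-\frac1{2\pi \mathrm i}\int_{\mathrm i\mathbb R}\frac{\mathcal L\,\zeta^2\,d\zeta}{(1-\eta\zeta)(1+\varepsilon\zeta)}\to-\frac{\mathrm{Li}_{5/2}(w)}{\sqrt{2\pi}}.$$
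So $y=\alpha/\sigma$ can serve as the parameter in a fixed disc around $0$, and there
$$n(\Lambda-\alpha/a)=\tau_ng_\kappa(y),\qquad g_\kappa(y)\to-y+\tfrac{\sqrt\pi}4y^2+O(y^3), \tag{5.1}$$
with uniform convergence of analytic functions. To first order in $u$, (3.1) gives
$$\frac{d\Lambda}{d\alpha}\Big|_{\alpha=0}=-\frac{\operatorname{Res}_0\,1/(zq)}{\operatorname{Res}_0\,1/q}=\frac1{s_{\rm CSMA}}.$$
Therefore, as $\kappa\to\infty$ and $y\to0$,
$$n\Lambda=\frac{n\alpha}{s_{\rm CSMA}}+\Big(\frac{\sqrt\pi}4+o(1)\Big)\tau_ny^2. \tag{5.2}$$

**Step 2: Stationary start.** In equilibrium, the residual delivery times form a Poisson process of rate $\lambda$ on $[0,1]$, conditioned to have at most $\kappa$ points [Se57]. An admitted message sees this process conditioned to have at most $\kappa-1$ points. Let $r^\circ(0)$ consist of $I$ zeros, then these $\kappa-1-I$ points in increasing order, and then a final $1$. For the chain started there, with $T^\circ_0=0$, the sequence $r^\circ(n)-T_n^\circ\mathbf 1$ is stationary. Put
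$$d_n=\max_i|r_i^\circ(n)-T^\circ_n-i/\kappa|.$$

Comparing consecutive Poisson weights gives $\mathbb P(I\ge j)\le(\kappa/\lambda)^j$, and in the same way $s_{\rm CSMA}\sim\kappa$. If $I\le\kappa/2$, then $d_0$ is at most $(I+1)/\kappa$ plus the Kolmogorov–Smirnov statistic of $\kappa-1-I$ uniform points. Otherwise $d_0\le2I/\kappa$. Since $\log(\lambda/\kappa)\gg\kappa^{-1/2}$, the Dvoretzky–Kiefer–Wolfowitz inequality yields $\mathbb Ee^{\sigma d_n}\le C$.

Let $d=d_0+d_n$. We have $\mathbb E[\Psi(r^\circ(n))/\Psi(r^\circ(0))]=e^{n\Lambda}$, so Lemma 5.1 implies
$$\mathbb Ee^{\alpha T_n^\circ-|\alpha|d}\le e^{n\Lambda}\le\mathbb Ee^{\alpha T_n^\circ+|\alpha|d}. \tag{5.3}$$
Suppose that $\tau_n\to\infty$, and take $\alpha=h\sigma/\sqrt{\tau_n}$ with fixed $h\in\mathbb R$. Then $\mathbb Ee^{K|\alpha|d}\to1$ for every $K$. We apply Hölder's inequality in (5.3), use (5.2), and then let the Hölder exponent decrease to $1$. This shows that
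$$Y=\sigma(T_n^\circ-n/s_{\rm CSMA})/\sqrt{\tau_n}$$
satisfies $\mathbb Ee^{hY}\to e^{\sqrt\pi h^2/4}$. Hence $Y\Rightarrow\mathcal N(0,\sqrt\pi/2)$.

**Step 3: Empty start.** Use the same $E_j$ for both chains. Then $T_n\le T_n^\circ$. We show that $\sigma(T_n^\circ-T_n)$ is tight.

Choose $n_0<n$ with $\tau_{n_0}\to1$. By (2.1) there are $\Xi_i\in[-\infty,\infty)$, depending only on $E_{n_0+1},\dots,E_n$, such that
$$T_n=\max_i(r_i(n_0)+\Xi_i),\qquad T_n^\circ=\max_i(r^\circ_i(n_0)+\Xi_i).$$
Let $c_i=(n_0+i)/a$, and let $i^*$ be the first maximiser of $c_i+\Xi_i$. Then
$$T_n^\circ-T_n\le\max_i\big(r_i^\circ(n_0)-c_i\big)+\big(c_{i^*}-r_{i^*}(n_0)\big).$$
The first term is at most $T^\circ_{n_0}-n_0/a+d_{n_0}$. After multiplication by $\sigma$ this is tight, by (5.1) and (5.3) with a fixed small $|y|$.

For the second term put $n_i=n_0-\kappa+i$. Since $r_i(n_0)\ge T_{n_i}+1$ and $\kappa/a=1+1/b$,
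$$\sigma(c_i-r_i(n_0))\le\sigma(n_i/a-T_{n_i})+\varepsilon.$$
We have $\tau_{n_i}\to1$ uniformly in $i$. By Proposition 4.1 and compactness of $\mathbb R/\mathbb Z$, the right sides form a tight family indexed by $\kappa$ and $i$. As $i^*$ is independent of $E_1,\dots,E_{n_0}$, tightness also holds at $i=i^*$.

Thus the limit in Step 2 holds with $T_n$ in place of $T_n^\circ$. The assertion follows by taking $n=\lceil s_{\rm CSMA}t+h\sqrt{\kappa t/t_*}\rceil$. ∎

## 6. Early times

We use three known facts. By [J00], $G(k,l)$ has the law of the last passage time across a $k\times l$ rectangle with independent $\mathrm{Exp}(1)$ weights. Put $s(k,l)=(\sqrt k+\sqrt l)^{4/3}(kl)^{-1/6}$.

- **(F1)** If $l\to\infty$ and $k/l$ converges in $(0,\infty)$, then $(G(k,l)-(\sqrt k+\sqrt l)^2)/s(k,l)$ converges to the GUE Tracy–Widom law [J00].
- **(F2)** For all $k,l\ge1$ and $y\ge0$, we have $\mathbb P\big(G(k,l)>(\sqrt k+\sqrt l)^2+y\,s(k,l)\big)\le Ce^{-cy}$. For relative deviations up to $1$ this is contained in [LR10, Theorem 2]. Beyond that it follows from Gaussian concentration of $\|X\|$.
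- **(F3)** If $k\asymp l$, then the maximal distance of the optimal path from the diagonal of the rectangle, divided by $l^{2/3}$, is tight [BGZ21, Appendix C].

*Proof of Theorem 1.5.* **Step 1: Lifting to the plane.** Give the site $(x,y)\in\mathbb N\times\mathbb N_0$ the weight $\lambda E_{x+\kappa y}$. Let $G_j^{\rm per}$ be the last passage time from $(1,0)$ to $(k_j,j)$. By (2.2),
$$\lambda T_n=\max_j\big(\lambda j+G^{\rm per}_j\big). \tag{6.1}$$

We claim that $G_j^{\rm per}$ is stochastically dominated by $G(k_j,j+1)$. No up-right path visits two sites with the same index $x+\kappa y$. So, as a function of the weights $Y_l$ at the sites of one index, the passage time has the form $\max\{h_0,\max_l(h_l+Y_l)\}$. Independent $Y_l$ give a stochastically larger value than identical ones, as one sees by keeping only an $l$ that maximises $h_l$. Treating one index after another proves the claim.

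**Step 2: The profile.** Put $\theta=n/\kappa$, $\Delta=\kappa^2/(\kappa+\theta)$ and $s_j=s(k_j,j+1)$. As a function of real $j\in(-1,\theta)$,
$$\nu''_j=-\frac{(n+\kappa)^2}{2\,(k_j(j+1))^{3/2}}.$$
The maximiser is $j_0=n\eta^2-\varepsilon^2$, at which $k_{j_0}/(j_0+1)=a^2/b^2\to(\rho-1)^{-2}$. Thus $|m-j_0|\le1$.

If $\theta\ll\kappa$, then the last increment of the sequence $(\nu_j)$, if there is one, equals $\lambda-\kappa+o(\kappa)$. By concavity, $m$ is the last index, $k_m\le\kappa$, and (1.4) holds. If $\theta\gg\kappa$, then $\nu''$ is asymptotically constant and of order $-\Delta$ on $|j-j_0|\le2$. So (1.4) holds if $j_0$ stays away from $\mathbb Z+\frac12$.

Now assume (1.4). By concavity, $\nu_m-\nu_j\ge c_0\Delta|j-m|$. Along subsequences we are in one of two cases.

- If $\theta=O(\kappa)$, then $\Delta\asymp\kappa$, and $s_j\le C(k_j+j+1)^{1/2}\le C(\kappa|j-m|)^{1/2}$ for $j\ne m$.
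- If $\theta\gg\kappa$, then $\Delta\gg\theta^{1/3}$. For $|j-j_0|\le c\theta/\kappa$ with $c$ small, we have $s_j\asymp\theta^{1/3}$ and $-\nu''_j\asymp\Delta$. Outside this range, concavity gives $\nu_m-\nu_j\ge c'\kappa|j-m|$, and again $s_j\le C(\kappa|j-m|)^{1/2}$.

In both cases $(\nu_m-\nu_j)/(s_j|j-m|^{1/2})\to\infty$ uniformly in $j\ne m$. Put $y_0=\nu_m-c_0\Delta/2$. Step 1 and (F2) give
$$\sum_{j\ne m}\mathbb P(\lambda j+G^{\rm per}_j>y_0)\to0. \tag{6.2}$$
Moreover,
$$\mathbb P(\lambda m+G(k_m,m+1)\le y_0)\to0. \tag{6.3}$$
Indeed, this follows from (F1) when $k_m\asymp m\to\infty$. Otherwise we are in the first case and one side of the rectangle is $o(\kappa)$. Then the law of large numbers along a single row or column suffices.

**Step 3: The dominant term.** If $k_m\le\kappa$, then all weights in the rectangle are independent, so $G_m^{\rm per}$ has the law of $G(k_m,m+1)$.

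If $k_m>\kappa$, then Step 2 shows that $k_m\asymp m\to\infty$. The sites within horizontal distance $\kappa/4$ of the diagonal have distinct indices. Their weights are therefore independent, and the passage time within this strip is a lower bound for $G_m^{\rm per}$. By (F3) and $m^{2/3}=o(\kappa)$, its law is within $o(1)$ of that of $G(k_m,m+1)$ in total variation. Together with Step 1, this shows that the distribution functions of $G_m^{\rm per}$ and $G(k_m,m+1)$ are uniformly close.

The first assertion now follows from (6.1)–(6.3). If $n\gg\kappa^2$, then $m\sim\theta$, $k_m/m\to(\rho-1)^{-2}$ and $s_m\sim\rho^{4/3}\theta^{1/3}/(\rho-1)$. So (F1) gives the Tracy–Widom limit. ∎
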